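# A Short Convergence Proof for Block-Iterative Image Reconstruction from Consistent Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a nonnegative, column-normalized linear system with positive data and a nonnegative solution, Byrne's theorem says that BI-SMART converges to the solution nearest its positive starting vector in the Kullback–Leibler sense. We prove this with one inequality and one induction, without following the iterates around a cycle of subsets. The same lines show that BI-EMML converges to a solution. They allow overlapping subsets in any order, provided every equation is used infinitely often.**

## I. Introduction

Discrete reconstruction from projections leads to a system $y=Px$ of $I$ equations in $J$ unknown pixel values. Throughout, $y>0$, and $P$ is a nonnegative matrix in which every column has sum one. A *solution* is a vector $x\ge 0$ with $Px=y$. We treat only the consistent case, in which a solution exists. We do not assume that any solution is strictly positive.

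For numbers $a\ge0$ and $b>0$, the Kullback–Leibler distance is $KL(a,b)=a\log(a/b)+b-a$, with $KL(0,b)=b$. For vectors it is summed over the entries. As a function of $b$, $KL(a,b)$ has derivative $1-a/b$, tends to $0$ as $b\to a$, and tends to $\infty$ as $b\to\infty$. Hence $KL\ge0$, and for a fixed $u\ge0$ and positive $v^k$,

$$
\begin{aligned}
KL(u,v^k)\to0\ &\Longleftrightarrow\ v^k\to u,\\
\{KL(u,v^k)\}\text{ bounded}\ &\Longrightarrow\ \{v^k\}\text{ bounded}.
\end{aligned}\tag{1}
$$

Two standard methods for solving $y=Px$ are expectation maximization for maximum likelihood (EMML) [1] and the simultaneous multiplicative algebraic reconstruction technique (SMART) [2], [3]. Byrne [4] introduced block-iterative versions, BI-EMML and BI-SMART, which use one subset of the equations at a time, in cyclic order. The theorem of [4] states that, in the consistent case, BI-SMART started at $z^0>0$ converges to the solution minimizing $KL(x,z^0)$. Its proof is deferred to later work; see [5].

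The simplest earlier proof known to us is Byrne's subsequent one [6], [7]. As we recall it, it has four stages.

1. Convexity gives a lower bound on the decrease of $KL(x,z^m)$ when $x$ is a solution.
2. A cluster point is followed through a full cycle of subsets, to show that it is a solution.
3. The lower bound is applied to that solution, to obtain convergence.
4. The lower bound is replaced by an exact identity, derived separately, to identify the limit.

BI-EMML receives a parallel argument of its own.

We dispense with stages 2 and 4 as separate arguments. The bound in stage 1 needs only the equations of the *current* subset. Once a late iterate is close to a cluster point, that point must satisfy those equations, so the next iterate is no farther from it. This induction shows at once that the sequence converges and that its limit is a solution. The limit is then identified from the first line of the computation already made in stage 1.

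The ingredients are known, and our contribution is their shorter arrangement. The bound goes back to Darroch and Ratcliff [2], and its block form to Byrne [5], [6]. A derivation like ours, for one subset, appears in [8, Lemmas 3.2 and 3.3]. The induction is a direct form of an argument for paracontractions due to Elsner, Koltracht, and Neumann [9]; for related results with Bregman distances, see [10] and [11]. Identifying the limit through a decrease common to all solutions is also classical [2], [3], [12]. The proof below uses no result from these papers.

## II. The BI-SMART and BI-EMML Iterations

At step $m=0,1,2,\dots$ we use a nonempty subset $B_m$ of $\{1,\dots,I\}$ and a step size $t_m$. We require, for some constant $c>0$ and all $m$ and $j$,

$$
t_m\ge c,\qquad t_m\sum_{i\in B_m}P_{i,j}\le1. \tag{2}
$$

Since $y>0$ and a solution exists, no row of $P$ is zero. Given $z^m>0$, we may therefore form the positive ratios $r_i^m=y_i/(Pz^m)_i$ and the vectors with entries

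$$
g_j^m=z_j^m\exp\Big[t_m\sum_{i\in B_m}P_{i,j}\log r_i^m\Big], \tag{3}
$$

$$
a_j^m=z_j^m\Big[1+t_m\sum_{i\in B_m}P_{i,j}\,(r_i^m-1)\Big]. \tag{4}
$$

BI-SMART takes $z^{m+1}=g^m$, and BI-EMML takes $z^{m+1}=a^m$.

Give weight $t_mP_{i,j}$ to $r_i^m$ for each $i\in B_m$, and give the remaining weight, which is nonnegative by (2), to the number $1$. The factors multiplying $z_j^m$ in (3) and (4) are then the geometric and arithmetic means of the same positive numbers. Thus $0<g^m\le a^m$ entrywise.

The algorithms of [4] arise when $B_m$ runs cyclically through a partition $S^1,\dots,S^N$ and

$$
t_m=\Big(\max_j\sum_{i\in B_m}P_{i,j}\Big)^{-1}.
$$

Singleton subsets with $t_m=1$ give MART [13]. Both choices satisfy (2) with $c=1$, so the following statement contains the theorem of [4].

*Theorem:* Suppose that $y=Px$ has a nonnegative solution, that (2) holds, and that every index $i$ lies in infinitely many of the $B_m$. Let $z^0>0$, and let

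$$
g^m\le z^{m+1}\le a^m\quad\text{for all }m, \tag{5}
$$

as is the case for both BI-SMART and BI-EMML. Then $\{z^m\}$ converges to a solution $w$. For BI-SMART, $w$ is the unique solution minimizing $KL(x,z^0)$, and when $z^0$ is constant it is the unique solution of maximum Shannon entropy.

The maximum entropy statement for MART is due to Lent [14]. Censor and Segman [15] proved it for a related block-iterative MART. The treatment of their method in [16, Sec. 6.7] works with a sequence of dual vectors and a Lagrangian.

## III. A Proof for the Consistent Case

*The inequality.* Let $u\ge0$ satisfy $(Pu)_i=y_i$ for $i\in B_m$. Nothing is assumed about the other equations. Using $z^{m+1}\ge g^m$ in the first sum below and $z^{m+1}\le a^m$ in the second, we get

$$
\begin{aligned}
KL(u,z^m)-KL(u,z^{m+1})
&=\sum_j u_j\log\frac{z_j^{m+1}}{z_j^m}+\sum_j\big(z_j^m-z_j^{m+1}\big)\\
&\ge t_m\sum_{i\in B_m}(Pu)_i\log r_i^m+t_m\sum_{i\in B_m}(Pz^m)_i\,(1-r_i^m)\\
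&=t_m\sum_{i\in B_m}KL\big(y_i,(Pz^m)_i\big)\ \ge\ 0.
\end{aligned}\tag{6}
$$

*The induction.* Take $u$ to be a solution. By (6), $KL(u,z^m)$ is nonincreasing, so by (1) the sequence $\{z^m\}$ is bounded and has a cluster point $w\ge0$. The left side of (6) tends to zero, and $t_m\ge c$, so

$$
\sum_{i\in B_m}KL\big(y_i,(Pz^m)_i\big)\to0. \tag{7}
$$

If $(Pw)_i\ne y_i$, no sequence can satisfy both $v^k\to w$ and $(Pv^k)_i\to y_i$. As there are finitely many $i$, it follows from (1) that there is an $\varepsilon>0$ such that, for all $i$ and all $z>0$,

$$
KL(w,z)<\varepsilon\ \text{ and }\ KL\big(y_i,(Pz)_i\big)<\varepsilon
\quad\Longrightarrow\quad (Pw)_i=y_i. \tag{8}
$$

By (1), a subsequence of $KL(w,z^m)$ tends to zero. Choose $M$ with $KL(w,z^M)<\varepsilon$, and so large that the sum in (7) is less than $\varepsilon$ for all $m\ge M$.

Suppose that $m\ge M$ and $KL(w,z^m)<\varepsilon$. By (8), $w$ satisfies the equations in $B_m$. We may therefore put $u=w$ in (6), obtaining

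$$
KL(w,z^{m+1})\le KL(w,z^m)<\varepsilon .
$$

By induction, both conclusions hold for every $m\ge M$. Every equation occurs in some $B_m$ with $m\ge M$, so $w$ is a solution. The sequence $KL(w,z^m)$ is eventually nonincreasing and has a subsequence tending to zero, so $z^m\to w$ by (1).

*The limit of BI-SMART.* Now let $z^{m+1}=g^m$ for all $m$. For any solution $u$, the first sum in the first line of (6) equals $t_m\sum_{i\in B_m}y_i\log r_i^m$, and the second does not involve $u$. Each step therefore lowers $KL(u,z^m)$ by the same amount for all solutions $u$. So, for any solution $x$, the difference $KL(x,z^m)-KL(w,z^m)$ is independent of $m$. Letting $m\to\infty$ gives

$$
KL(x,z^0)-KL(w,z^0)=\lim_{m\to\infty}KL(x,z^m)\ge0 .
$$

By (1), the limit is zero only if $z^m\to x$, that is, only if $x=w$. Thus $w$ is the unique minimizer.

Finally, suppose that every entry of $z^0$ equals $\alpha$. The columns of $P$ sum to one, so every solution has $\sum_jx_j=\sum_iy_i$, and

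$$
KL(x,z^0)=\sum_jx_j\log x_j-(1+\log\alpha)\sum_iy_i+J\alpha .
$$

Minimizing this over the solutions is the same as maximizing the entropy $-\sum_jx_j\log x_j$. ∎

The update formulas entered only through (6). In particular, we never had to show that $z^{m+1}-z^m\to0$, or that an update is continuous at a cluster point with zero entries. This is why (5) may be met by an arbitrary choice at each step. The existence and uniqueness of the minimizer came out of the same argument.
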